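\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dmax}{\deg_{\max}}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\mM}{\mathcal M}
\newcommand{\tS}{\widetilde S}
\newcommand{\tL}{\widetilde L}

\title{Topology Identification under Spatially Correlated Noise\\ without Incoherence}
\author{Claude}
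\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the reconstruction of the topology of a linear dynamical network whose agents are driven by spatially correlated noise. The imaginary part of the inverse power spectral density matrix (IPSDM) is the sum of a sparse matrix, which carries the topology, and a low-rank matrix caused by the correlations. Veedu and Salapaka recover the topology when $d\cdot\inc<1/12$, where $d$ is the maximum degree and $\inc$ is the incoherence of the low-rank part. General decomposition results relax this to a bound on $d\cdot\inc^2$. Here the incoherence hypothesis is removed. It is enough that every $k$-dimensional subspace of the column space of the low-rank part, $k\ge1$, be supported on more than $4dk$ nodes. This rank condition follows from $d\cdot\inc^2<1/4$. It also holds for almost all noise gains if any $k$ latent sources together reach more than $8dk$ nodes. The topology is found by one Gaussian elimination on a randomly lifted matrix of order $2dn$, where $n$ is the number of agents. The threshold is sharp for every $d$: when equality is allowed, two networks with no common edge can have the same spectrum at all frequencies.
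\end{abstract}

\section{Introduction}
In power grids, neuroscience and finance, the interconnections of a system often have to be inferred from recorded time-series, because the system cannot be probed. Linear dynamic influence models (LDIMs) are a standard setting for this task. If the agents are excited by mutually uncorrelated noise, the support of the IPSDM reveals the moral graph \cite{MS}. For many physical networks, phase information then separates the true links from the spurious ones \cite{Talukdar}. For stable, strictly causal networks, spectral factorization also gives the directions of the links \cite{MS,HYG}.

A disturbance shared by several agents invalidates these methods. Correlated noise has been treated in connection with local module identification \cite{RRV} and for first-order dynamics \cite{Santos}. The starting point of this article is the work of Veedu and Salapaka \cite{VS}. They represent the correlations by latent parent nodes, so that the imaginary part of the IPSDM is a sparse matrix plus a low-rank matrix. Building on \cite{CSPW,VDS}, they prove that a convex program separates the two, and so returns the topology, when $d\cdot\inc<1/12$.

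The best deterministic guarantees known to us for this decomposition bound $d\cdot\inc^2$ instead. For skew-symmetric matrices, the recovery conditions of Hsu, Kakade and Zhang \cite{HKZ} can hold only if $d\cdot\inc^2<1/6$, and those of Chen, Jalali, Sanghavi and Caramanis \cite{CJSC} only if $d\cdot\inc^2\le1/16$. The non-convex method of \cite{Netrapalli} needs a bound of the same order. Guarantees for graphical models and time-series with latent variables \cite{CPW,JS}, including the recent \cite{PS}, rest on incoherence or irrepresentability as well. Incoherence is a restrictive hypothesis for a network. It requires each disturbance to act with comparable size on many agents. It fails for a disturbance that decays quickly with distance, and it can be destroyed by changing the unit of one sensor.

The first result of this article replaces incoherence by a condition on ranks alone. The \emph{strength} of a matrix is the least ratio of support size to dimension over the nonzero subspaces of its column space. It is at least $\inc^{-2}$, and it can be arbitrarily larger. It is shown that the topology is recovered in $O(d^3n^3)$ arithmetic operations whenever the low-rank part has strength greater than $4d$ (Theorem~\ref{thm:main}). This covers the networks admitted by \cite{VS}, \cite{HKZ} and \cite{CJSC}. The convex program is replaced by a closed formula for the sparse part, which is valid over any infinite field (Theorem~\ref{thm:decomp}).

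Next, it is shown that no method can work at strength equal to $4d$, even with the whole spectrum available (Theorem~\ref{thm:sharp}). For almost all noise gains, the strength condition is verified by counting the children of the latent nodes (Proposition~\ref{prop:hall}). Finally, the formula is applied over the field of rational functions. This dispenses with the phase assumption of \cite{VS}, at the price of using the degree of the moral graph. For stable, strictly causal networks it yields the directed graph and the correlation graph (Theorem~\ref{thm:directed}).

Several ingredients have earlier sources. Strength is a classical matroid invariant, tied to the base packing theorem of Edmonds \cite{Edmonds}. The same support inequality is used as a tool for matrix completion in \cite{Yan}. The condition used here has the form of the row deletion condition of Anderson and Rubin \cite{AR} in factor analysis, where the sparse part is known to be diagonal. Reading components off the column space of a lifted matrix of additive rank is the idea behind tensor decomposition by flattenings \cite{LO,KMW}. Locating errors by linear algebra is standard for a known linear code \cite{Pellikaan}. The central dimension count is modeled on the entropy arguments of Kahn \cite{Kahn} and of Galvin and Tetali \cite{GT}. To our knowledge, the lifting below and the recovery theorem at threshold $4d$ are new.

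Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ipsdm} recalls how the IPSDM encodes the topology. Section~\ref{sec:strength} develops the strength condition, and Section~\ref{sec:lift} gives the decomposition. The reconstruction theorems are in Section~\ref{sec:top}, followed by examples in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}. The longer proofs are in the appendices.

\textit{Notations:} $[n]:=\{1,\dots,n\}$; $\delta_i$ is the $i$th standard basis vector; $\otimes$ is the Kronecker product; $\K$ is an infinite field; $\mathcal F$ is the set of real rational functions without poles on the unit circle. For a matrix $M$, $\col(M)$ is its column space, $M_A$ consists of the rows indexed by $A$, $\Im M$ is the entrywise imaginary part, and $\dmax(M)$ is the largest number of nonzero entries in a row or column. $M^*$ is the conjugate transpose; for a real rational matrix it means $M(1/z)^T$. For real $M$, $\inc(M):=\max_i\|P\delta_i\|_2$, where $P$ is the orthogonal projector onto $\col(M)$. For a subspace $U\subseteq\K^n$, $\supp(U)$ is the set of coordinates on which some vector of $U$ is nonzero.

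\section{System model}\label{sec:model}
Consider $n$ agents whose wide sense stationary outputs satisfy
\begin{equation}\label{eq:model}
x=H(z)x+e,
\end{equation}
where $H\in\mathcal F^{n\times n}$ has zero diagonal and $I-H(z)$ is invertible on the unit circle. The pair $(H,e)$ is an LDIM. Its directed graph has an edge from $j$ to $i$ when $H_{ij}\ne0$. Its \emph{topology} is that graph with the directions ignored. The \emph{moral graph} additionally joins any two nodes with a common child. The \emph{correlation graph} joins distinct $i$ and $j$ when $(\Phi_e)_{ij}\ne0$. Here $\Phi$ denotes a power spectral density matrix (PSDM), and all PSDMs have entries in $\mathcal F$.

As in \cite{VS}, the correlations are carried by latent nodes, $p$ in number:
\begin{equation}\label{eq:noise}
e=\tilde e_o+F(z)\tilde e_h,\qquad \Phi_e=D+F\Phi_hF^*,\qquad F\in\mathcal F^{n\times p}.
\end{equation}
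The process $\tilde e_o$ has PSDM $D=\diag(\phi_1,\dots,\phi_n)\succ0$. It is uncorrelated with $\tilde e_h$, which has PSDM $\Phi_h\succeq0$. The children of latent node $k$ form the set $Ch(k):=\{i:F_{ik}\ne0\}$, and $Ch(J):=\bigcup_{k\in J}Ch(k)$. In the affine model of \cite{VS}, $\Phi_h$ is diagonal and $p$ is the number of maximal cliques of size at least two in the correlation graph. In their polynomial model, $\Phi_h$ is block diagonal. Both are covered below, since $p$ and $\Phi_h$ are left arbitrary.

\begin{prob}
Given the PSDM $\Phi_x$ of \eqref{eq:model}--\eqref{eq:noise} and a bound $d$ on the degrees, with $H$, $D$, $F$, $\Phi_h$ and $p$ unknown, find the topology.
\end{prob}

\section{IPSDM based topology reconstruction}\label{sec:ipsdm}
This section recalls the reduction to a matrix decomposition from \cite{VDS,VS}. Since $\Phi_x^{-1}=(I-H)^*\Phi_e^{-1}(I-H)$ and $\Phi_e^{-1}-D^{-1}=-D^{-1}F\Phi_hF^*\Phi_e^{-1}$, one has $\Phi_x^{-1}=S+L$ with
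\begin{equation}\label{eq:SL}
S:=(I-H)^*D^{-1}(I-H),\qquad L:=-\Psi\Phi_hF^*\Phi_e^{-1}(I-H),\qquad \Psi:=(I-H)^*D^{-1}F.
\end{equation}
On the unit circle both $S$ and $L$ are Hermitian, and $\col(L)\subseteq\col(\Psi)$. For $i\neq j$,
\begin{equation}\label{eq:Sij}
S_{ij}=-\frac{H_{ij}}{\phi_i}-\frac{\overline{H_{ji}}}{\phi_j}+\sum_k\frac{\overline{H_{ki}}H_{kj}}{\phi_k}.
\end{equation}
The following assumptions refer to a single point $z$ of the unit circle.

\begin{ass}\label{ass:phase}
$\overline{H_{ki}(z)}H_{kj}(z)$ is real for all $i,j,k\in[n]$.
\end{ass}
\begin{ass}\label{ass:visible}
$\Im H_{ij}(z)/\phi_i(z)\ne\Im H_{ji}(z)/\phi_j(z)$ for every edge $\{i,j\}$ of the topology.
\end{ass}

Assumption~\ref{ass:phase} holds if the links entering each node share a phase, which is Assumption~4 of \cite{VS}. For a one-way link, Assumption~\ref{ass:visible} says that the gain is not real, as in Assumption~3 of \cite{VS}. For a two-way link, it excludes the exceptional cancellation that \cite{VS} sets aside with the words ``almost always''.

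\begin{lem}[\cite{VDS,VS}]\label{lem:support}
Under Assumption~\ref{ass:phase}, $\Im S_{ij}(z)\ne0$ only if $\{i,j\}$ is an edge of the topology. If Assumption~\ref{ass:visible} also holds, the converse is true.
\end{lem}
\begin{proof}
The diagonal of $S(z)$ and the sum over $k$ in \eqref{eq:Sij} are real. Hence $\Im S_{ij}=\Im H_{ji}/\phi_j-\Im H_{ij}/\phi_i$.
\end{proof}

It remains to split $\Im\Phi_x^{-1}(z)$ into the skew-symmetric matrices $\Im S(z)$ and $\Im L(z)$. The reconstruction theorem of \cite[Section~6]{VS} does so, with a suitably chosen penalty factor, under the hypothesis
\begin{equation}\label{eq:VS}
\dmax(\Im S(z))\,\inc(\Im L(z))<\tfrac1{12}.
\end{equation}
The next section introduces the quantity that will take the place of $\inc$.

\section{Strength of the Low-Rank Component}\label{sec:strength}

\begin{definition}
The \emph{strength} of $M\in\K^{n\times n}$ is
\[
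\str(M):=\min\Big\{\frac{|\supp(U)|}{\dim U}:\ U\text{ a nonzero subspace of }\col(M)\Big\},
\]
with $\str(0):=\infty$. A \emph{row basis} of $M$ is a set of $\rank M$ indices whose rows are linearly independent.
\end{definition}

\subsection{Relation between Strength and Incoherence}

\begin{lem}\label{lem:strength}
Let $M\in\K^{n\times n}$ have rank $r\ge1$.
\begin{enumerate}
\item[(i)] $\str(M)$ is the minimum of $(n-|A|)/(r-\rank M_A)$ over the sets $A\subseteq[n]$ with $\rank M_A<r$.
\item[(ii)] If $\K=\R$, then $\str(M)\ge\inc(M)^{-2}$.
\item[(iii)] If $\str(M)>\kappa$ for an integer $\kappa\ge1$, then for every $i_0\in[n]$ the set $[n]\setminus\{i_0\}$ contains $\kappa$ disjoint row bases of $M$.
\end{enumerate}
\end{lem}
\noindent\textbf{Proof:} Given in Appendix~\ref{app:strength}.\qed

\begin{remark}\label{rem:units}
A change of sensor units replaces $\Im L$ by $\Gamma(\Im L)\Gamma$ with $\Gamma$ positive diagonal. By (i), the strength is unchanged. In contrast, if row $i$ of $\Im L$ is nonzero and $\Gamma_{ii}\to\infty$, then the incoherence tends to $1$.
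\end{remark}

\subsection{Relation between Strength and the Children of Latent Nodes}
For typical gains, a lower bound on the strength can be read from the graph. The next result is analogous to the counting rules of sparse factor analysis; see \cite{FHL}. It requires no genericity of $H$.

\begin{prop}\label{prop:hall}
Fix $z\ne\pm1$ on the unit circle, the matrices $H(z)$ and $D(z)$, the sets $Ch(k)$, and an integer $\kappa\ge1$. For Lebesgue almost all values of the complex gains $F_{ik}(z)$, $i\in Ch(k)$, and for every $\Phi_h(z)\succeq0$, the following hold.
\begin{enumerate}
\item[(i)] If $|Ch(J)|>\kappa|J|$ for all nonempty $J\subseteq[p]$, then $\str(L(z))>\kappa$.
\item[(ii)] If $|Ch(J)|>2\kappa|J|$ for all nonempty $J\subseteq[p]$, then $\str(\Im L(z))>\kappa$.
\end{enumerate}
\end{prop}
\noindent\textbf{Proof:} Given in Appendix~\ref{app:hall}.\qed

\section{Matrix Decomposition by Lifting}\label{sec:lift}
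In this section $C=\tS+\tL$ is an $n\times n$ matrix over $\K$, and $d\ge1$ is an integer with $\dmax(\tS)\le d$. No symmetry is assumed.

\subsection{The Lifted Matrix}
\begin{definition}
Let $N:=2d$, and let $b_1,\dots,b_n,c_1,\dots,c_n\in\K^N$ be vectors, called \emph{probes}. The \emph{lift} $\mM(C)$ is the $Nn\times Nn$ matrix whose $(i,j)$ block is
\[
C_{ij}\,b_jc_i^T\in\K^{N\times N}.
\]
Also put $u_{ij}:=\delta_i\otimes b_j$ and $v_{ij}:=\delta_j\otimes c_i$.
\end{definition}

Note the order of the indices in $b_jc_i^T$. Let $\Omega$ be the support of $\tS$. Take a rank factorization $\tL_{ij}=\ell_i^Tm_j$, with $\ell_i,m_j\in\K^r$ and $r=\rank\tL$. For $s\in[r]$ and $\alpha,\beta\in[N]$, define
\[
g_{s\alpha\beta}:=\sum_i\ell_{is}c_{i\beta}\,\delta_i\otimes\delta_\alpha,\qquad
g'_{s\alpha\beta}:=\sum_jm_{js}b_{j\alpha}\,\delta_j\otimes\delta_\beta .
\]
A comparison of blocks gives
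\begin{equation}\label{eq:expand}
\mM(C)=\sum_{(i,j)\in\Omega}\tS_{ij}\,u_{ij}v_{ij}^T+\sum_{s,\alpha,\beta}g_{s\alpha\beta}(g'_{s\alpha\beta})^T .
\end{equation}
Thus $\rank\mM(C)\le dn+4d^2r$. This is less than the order $2dn$ exactly when $n>4dr$, so the lift can be singular even though $C$ is not. If the vectors in \eqref{eq:expand} are independent, then each $u_{ij}$ with $(i,j)\in\Omega$ lies in the column space of the lift. The following lemma supplies this independence. It is the main technical step, and only the probes are generic in it.

\begin{lem}\label{lem:key}
Let $I$ and $J$ be finite sets and let $\ell_i\in\K^r$, $i\in I$, with $r\ge1$. Suppose that $I$ is a disjoint union of sets $I_1,\dots,I_{4d}$, each indexing a basis of $\K^r$. Let $\Omega\subseteq I\times J$ contain at most $d$ pairs with any given first index, and at most $d$ with any given second index. Let the $N=2d$ entries of all the vectors $b_j$, $j\in J$, and $c_i$, $i\in I$, be independent indeterminates over $\K$. Then the vectors
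\[
\delta_i\otimes b_j\quad\big((i,j)\in\Omega\big),\qquad
\sum_{i\in I}\ell_{is}c_{i\beta}\,\delta_i\otimes\delta_\alpha\quad\big(s\in[r],\ \alpha,\beta\in[N]\big)
\]
are linearly independent over $\K(b,c)$.
\end{lem}
\noindent\textbf{Proof:} Given in Appendix~\ref{app:key}.\qed

\subsection{Sufficient Condition for Exact Decomposition}

\begin{thm}\label{thm:decomp}
Let $C=\tS+\tL\in\K^{n\times n}$, where $\dmax(\tS)\le d$, $\str(\tL)>4d$ and $\str(\tL^T)>4d$. There is a nonzero polynomial $f$ over $\K$, of degree at most $2dn(n^2+1)$, with the following property. If the probes satisfy $f(b,c)\ne0$, then for all $i,j\in[n]$
\[
\tS_{ij}\ne0\iff u_{ij}\in\col\mM(C),
\]
and every solution $\xi$ of $\mM(C)\xi=u_{ij}$ satisfies $\tS_{ij}=1/(v_{ij}^T\xi)$.
\end{thm}
\noindent\textbf{Proof:} Given in Appendix~\ref{app:decomp}.\qed

\begin{algorithm}[ht]
\caption{Decomposition by lifting}\label{alg}
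\textbf{Input:} $C\in\K^{n\times n}$ and an integer $d\ge1$\\
\textbf{Output:} the sparse part $\widehat S$ and the low-rank part $\widehat L$
\begin{algorithmic}[1]
\State Draw the probes at random and form $M=\mM(C)$
\State By Gaussian elimination, find $Z$ whose rows are a basis of the left null space of $M$, and $G$ with $MGM=M$
\ForAll{$i,j\in[n]$}
\State Set $\widehat S_{ij}=1/(v_{ij}^TGu_{ij})$ if $Zu_{ij}=0$, and $\widehat S_{ij}=0$ otherwise
\EndFor
\State Return $\widehat S$ and $\widehat L=C-\widehat S$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
Algorithm~\ref{alg} implements the theorem and does not need the rank of $\tL$. The elimination costs $O(d^3n^3)$ field operations. Each of the $n^2$ tests costs $O(d^2n)$, because $u_{ij}$ and $v_{ij}$ have only one nonzero block. Over $\R$, Gaussian probes succeed with probability one. If the entries of the probes are independent and uniform on a finite subset of $\K$ of size $B$, the failure probability is at most $2dn(n^2+1)/B$ by the Schwartz--Zippel lemma \cite{Schwartz}.
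\end{remark}

\section{Topology Reconstruction}\label{sec:top}

\subsection{Reconstruction from a Single Frequency}
The preceding results combine into the main theorem of the article.

\begin{thm}\label{thm:main}
Let $(H,e)$ be an LDIM with noise \eqref{eq:noise} that satisfies Assumptions~\ref{ass:phase} and~\ref{ass:visible} at a point $z$ of the unit circle. Let $d\ge1$ be an integer bound on the degrees of its topology, and suppose that
\begin{equation}\label{eq:main}
\str(\Im L(z))>4d .
\end{equation}
Then, for almost all real probes, Algorithm~\ref{alg} with input $\Im\Phi_x^{-1}(z)$ returns $\Im S(z)$ and $\Im L(z)$ in $O(d^3n^3)$ arithmetic operations. The support of $\widehat S$ is exactly the topology. Condition \eqref{eq:main} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $d\cdot\inc(\Im L(z))^2<1/4$;
\item[(b)] $z\neq\pm1$, $|Ch(J)|>8d|J|$ for every nonempty set $J$ of latent nodes, and the gains $F_{ik}(z)$ lie outside a set of measure zero.
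\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:support}, the support of $\Im S(z)$ is the topology, so $\dmax(\Im S(z))\le d$. The matrix $\Im L(z)$ is skew-symmetric, so it has the same strength as its transpose. Now apply Theorem~\ref{thm:decomp} over $\R$, together with Remark~\ref{rem:cost}. Case (a) follows from Lemma~\ref{lem:strength}(ii). Case (b) is Proposition~\ref{prop:hall}(ii) with $\kappa=4d$.
\end{proof}

\begin{remark}\label{rem:compare}
Leave aside the trivial case without edges, and take $d=\dmax(\Im S(z))$. Then \eqref{eq:VS} gives $\str(\Im L(z))>144d^2$, of which Theorem~\ref{thm:main} needs only $4d$. The conditions of \cite[Theorem~2]{HKZ} force $\alpha(\rho)\beta(\rho)<1/2$ in their notation, and here $\alpha(\rho)\ge d$ and $\beta(\rho)\ge3\inc^2$. The condition of \cite[Theorem~3]{CJSC} forces $2\sqrt d\,\inc\le1/2$. Hence all three hypotheses fall under case (a). The integer $d$ takes over the role of the penalty factor in those works. Any value that bounds the degrees and satisfies \eqref{eq:main} gives the same output.
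\end{remark}

\subsection{Sharpness of the Threshold}
Theorem~\ref{thm:main} uses only the imaginary part of the IPSDM at one frequency. The next result shows that the remaining data cannot lower the threshold.

\begin{thm}\label{thm:sharp}
For every $d\ge1$ there are two acyclic, strictly causal LDIMs on $8d$ nodes, each with three latent nodes, such that:
\begin{enumerate}
\item[(i)] they have the same $\Phi_x(z)$ at every point of the unit circle;
\item[(ii)] their topologies are $d$-regular and have no edge in common;
\item[(iii)] at every $z\ne\pm1$ on the circle, both satisfy Assumptions~\ref{ass:phase} and~\ref{ass:visible}, $\str(\Im L(z))=4d$, and $d\cdot\inc(\Im L(z))^2=1/4$.
\end{enumerate}
\end{thm}
\noindent\textbf{Proof:} Given in Appendix~\ref{app:sharp}.\qed

\medskip
Thus equality cannot be admitted in \eqref{eq:main} or in case (a), whatever method is used. This is a worst-case statement about the class \eqref{eq:model}--\eqref{eq:noise}. Narrower classes may be identifiable at a smaller strength.

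\subsection{Reconstruction without the Phase Assumption}
Theorem~\ref{thm:decomp} can also be applied to the whole IPSDM, viewed as a matrix over $\R(z)$. By \eqref{eq:Sij}, $\dmax(S)$ is at most one more than the maximum degree of the moral graph. Assumptions~\ref{ass:phase} and~\ref{ass:visible} are not used in this subsection.

\begin{thm}\label{thm:directed}
Let $d\ge\dmax(S)$ be an integer, and suppose that $\str(L(z))>4d$ at infinitely many points of the unit circle. Then, for almost all real probes, Algorithm~\ref{alg} over $\R(z)$ with input $\Phi_x^{-1}$ returns $S$ and $L$. Suppose further that $H$ is strictly proper and that $H$ and $(I-H)^{-1}$ have no poles in $|z|\ge1$. Then $S$ and $\Phi_x$ determine $H$ and $\Phi_e$, and hence the directed graph and the correlation graph.
\end{thm}
\noindent\textbf{Proof:} Given in Appendix~\ref{app:directed}.\qed

\medskip
The passage from $S$ to $H$ is the usual spectral factorization argument for uncorrelated noise \cite{MS,HYG}. No distance between the latent nodes is required here, whereas \cite[Assumption~5]{VS} asks for four hops to recover the correlation graph.

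\subsection{Reconstruction from an Estimated IPSDM}
With estimated data, the membership test in Algorithm~\ref{alg} can be replaced by a regularized residual. In the setting of Theorem~\ref{thm:main}, let $C=\Im\Phi_x^{-1}(z)$ and fix probes with $f(b,c)\neq0$. Let $\gamma>0$ be the least distance from $u_{ij}$ to $\col\mM(C)$ over the pairs that are not edges. Let $\theta$ be a bound, over the edges, on the norm of the shortest solution of $\mM(C)\xi=u_{ij}$.

\begin{prop}\label{prop:stable}
Let $\|\mM(\widehat C-C)\|_2\le\varepsilon$, where $0<2\varepsilon<\gamma^2$ and $2\varepsilon\theta^2<1$. Then $\{i,j\}$ is an edge if and only if
\[
T_{ij}:=\min_\xi\big(\|u_{ij}-\mM(\widehat C)\xi\|_2^2+\varepsilon^2\|\xi\|_2^2\big)<\varepsilon .
\]
\end{prop}
\begin{proof}
For an edge, the shortest solution of $\mM(C)\xi=u_{ij}$ gives $T_{ij}\le2\varepsilon^2\theta^2<\varepsilon$. For any other pair, the minimizer $\xi$ satisfies
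$\gamma\le\|u_{ij}-\mM(\widehat C)\xi\|_2+\varepsilon\|\xi\|_2\le\sqrt{2T_{ij}}$, so $T_{ij}>\varepsilon$.
\end{proof}

The constants $\gamma$ and $\theta$ depend on the network and the probes, and no uniform bound on them is claimed.

\section{Examples}\label{sec:ex}
The two examples below compare the hypotheses by direct calculation.

\subsection{Disjoint cliques}
Let the correlation graph be a disjoint union of $q$ cliques, with one latent node for each. Let the network be any LDIM of maximum degree $d$ that satisfies Assumptions~\ref{ass:phase} and~\ref{ass:visible}. By Theorem~\ref{thm:main}(b), cliques of $8d+1$ nodes suffice for almost all gains, so $n=(8d+1)q$ is admissible. When $\Im L$ has its maximal rank $2q$, one has $\inc(\Im L)^2\ge2q/n$, and \eqref{eq:VS} cannot hold unless $n>288d^2q$. For $d=2$, these figures are $17$ and more than $1152$ nodes per latent source.

\subsection{A disturbance that decays along a line}
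Consider a directed path with $H_{i+1,i}=z^{-1}/2$ and $D=I$. One white latent source of unit variance acts with gains $F_i=(2z)^{-i}$, so it is delayed and halved at each step. Here $d=2$, and both assumptions hold at every $z\ne\pm1$. By \eqref{eq:SL}, $L=-\Psi\Psi^*/(1+F^*F)$, with $\Psi_i=\frac34F_i$ for $i<n$ and $\Psi_n=F_n$.

For $z=e^{\mathrm i\omega}\ne\pm1$, the column space of $\Im L$ is spanned by the real and imaginary parts of $\Psi$. Therefore $\inc(\Im L)^2\ge|\Psi_1|^2/\|\Psi\|_2^2\ge27/64$. None of the incoherence conditions of Remark~\ref{rem:compare} holds, for any $n\ge3$ or any such frequency.

On the other hand, row $i$ of $[\Re\Psi,\Im\Psi]$ is a nonzero multiple of $(\cos i\omega,-\sin i\omega)$. If $\omega/\pi$ is irrational, any two of these rows are independent, and Lemma~\ref{lem:strength}(i) gives $\str(\Im L)=n/2$. Theorem~\ref{thm:main} thus recovers the topology for all $n\ge17$. Moreover $\dmax(S)=3$ and $\str(L)=n$, so Theorem~\ref{thm:directed} recovers $H$ and $\Phi_e$ for all $n\ge13$.

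\section{Conclusion}\label{sec:concl}
The topology of an LDIM with spatially correlated noise was recovered under a rank condition, with no incoherence hypothesis. The condition is that the low-rank part of the imaginary IPSDM have strength above $4d$, and this threshold was shown to be sharp for every $d$. The reconstruction is a single Gaussian elimination on a randomly lifted matrix. Two questions are left open. One is an explicit choice of probes that works for all inputs. The other is a bound on the constants in Proposition~\ref{prop:stable} for natural classes of networks, which would lead to a sample complexity.

\appendix

\section{Proof of Lemma~\ref{lem:strength}}\label{app:strength}
(i) The vectors of $\col(M)$ that vanish on $A$ form a subspace $U_A$ of dimension $r-\rank M_A$, supported on at most $n-|A|$ coordinates. So $\str(M)$ is at most the stated minimum. Conversely, a nonzero $U\subseteq\col(M)$ lies in $U_A$ for $A=[n]\setminus\supp(U)$. This gives $|\supp(U)|/\dim U\ge(n-|A|)/(r-\rank M_A)$.

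(ii) Let $P_U$ and $P$ be the orthogonal projectors onto $U\subseteq\col(M)$ and onto $\col(M)$. Since $P_U\preceq P$,
\[
\dim U=\sum_{i\in\supp(U)}(P_U)_{ii}\le\sum_{i\in\supp(U)}P_{ii}\le|\supp(U)|\inc(M)^2 .
\]

(iii) Edmonds' theorem \cite{Edmonds} states that a matroid of rank $r$ on a set $E$ has $\kappa$ disjoint bases if and only if $|E\setminus A|\ge\kappa(r-\rank A)$ for all $A\subseteq E$. Take the rows indexed by $E=[n]\setminus\{i_0\}$. They have rank $r$, since otherwise (i) would give $\str(M)\le1$. If $A\subseteq E$ and $\rank M_A<r$, then (i) and integrality give $n-|A|\ge\kappa(r-\rank M_A)+1$. This is the required inequality.\qed

\section{Proof of Proposition~\ref{prop:hall}}\label{app:hall}
All matrices are evaluated at $z$. As the gains vary, column $k$ of $\Psi$ ranges over $\Pi_k:=(I-H)^*D^{-1}\mathbb C^{Ch(k)}$, where $\mathbb C^{Ch(k)}$ is a coordinate subspace. Since $(I-H)^*D^{-1}$ is invertible, $\dim\sum_{k\in J}\Pi_k=|Ch(J)|$.

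In case (i), put $Y=\Psi$. In case (ii), put $Y=[\Psi,\overline\Psi]$ and $\Pi_{p+k}:=\overline{\Pi_k}$. Then $\col(Y)$ contains the columns of $L$ in case (i), and those of $\Im L=(L-\overline L)/(2\mathrm i)$ in case (ii). In both cases, every nonempty set $K$ of column indices of $Y$ satisfies
\begin{equation}\label{eq:hall}
\dim\sum_{k\in K}\Pi_k>\kappa|K| .
\end{equation}
For (ii), this holds because at least half of $K$ lies in one of the two blocks of $Y$.

We use the defect form of Rado's theorem \cite{Rado,Oxley}. It states that, given subspaces $V_1,\dots,V_m$, one can choose $y_k\in V_k$ so that $[y_1,\dots,y_m]$ has nullity $\max_{K\subseteq[m]}(|K|-\dim\sum_{k\in K}V_k)$. For $B\subseteq[n]$, let $\pi_B$ delete the coordinates in $B$, and take $V_k=\pi_B\Pi_k$. The minors of $\pi_BY$ are polynomials in the gains and their conjugates. If such a polynomial is nonzero when the conjugates are treated as independent variables, then it is a nonzero polynomial in the real and imaginary parts of the gains. Hence, for almost all gains and all $B$,
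\[
\operatorname{nullity}(\pi_BY)\le\max_K\Big(|K|-\dim\pi_B\sum_{k\in K}\Pi_k\Big).
\]

Now let $U$ be a subspace of $\col(L)$, respectively $\col(\Im L)$, with dimension $t\ge1$ and support $B$. Its complex span lies in $\col(Y)$ and is annihilated by $\pi_B$. So $\pi_BY$ has nullity at least $t$. A maximizing set $K$ therefore has $|K|\ge t$. Since $\pi_B$ lowers dimension by at most $|B|$, \eqref{eq:hall} gives $t<|K|-\kappa|K|+|B|$. Thus $|B|>t+(\kappa-1)|K|\ge\kappa t$.\qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We may assume that every $i\in I$ lies in exactly $d$ pairs of $\Omega$. To arrange this, add new elements to $J$, each paired with a single $i$ and given a new indeterminate probe. This only enlarges the family of vectors. Write $\Omega_j:=\{i:(i,j)\in\Omega\}$, so that $|\Omega_j|\le d$.

The proof is a count of transcendence degrees. Fix a field $\mathbb U\supseteq\K(b,c)$ of infinite transcendence degree over $\K$. For finite tuples $x,y$ from $\mathbb U$, let $\eta(x\mid y)$ be the transcendence degree of $\K(x,y)$ over $\K(y)$, and let $\eta(x)$ be that of $\K(x)$ over $\K$. A subspace of $\mathbb U^m$ is identified with the tuple of entries of its reduced echelon basis. Three facts are used.
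\begin{enumerate}
\item[(F1)] $\eta(x,x'\mid y)=\eta(x\mid y)+\eta(x'\mid x,y)$, and $\eta(x\mid y,y')\le\eta(x\mid y)$.
\item[(F2)] Suppose that a subspace $V$ is spanned by vectors over $\K(y)$, or is cut out by linear equations over $\K(y)$. Then its echelon basis has entries in $\K(y)$, and $\eta(x\mid y)\le\dim V$ for every $x\in V$.
\item[(F3)] For tuples $a=(a_i)_{i\in I}$, one has $d\,\eta(a\mid y)\le\sum_{j\in J}\eta\big((a_i)_{i\in\Omega_j}\mid y\big)$.
\end{enumerate}
The first two are standard. The third is Shearer's inequality \cite{CGFS}, with the usual proof. Order $I$. By (F1), the $j$th term on the right is at least $\sum_{i\in\Omega_j}\eta(a_i\mid(a_l)_{l<i},y)$. Sum over $j$, and use that each $i$ lies in exactly $d$ of the sets $\Omega_j$.

\begin{lem}\label{lem:count}
Let $a=(a_i)_{i\in I}$ be any vectors in $\mathbb U^N$. Put
\[
W:=\spn\{\ell_i\otimes a_i:i\in I\},\qquad w:=\dim W,\qquad s_j:=\dim\spn\{a_i:i\in\Omega_j\}.
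\]
Then $\eta(a)\le Nw+\sum_{j\in J}s_j$.
\end{lem}
\begin{proof}
Let $E_i:=\{x\in\mathbb U^N:\ell_i\otimes x\in W\}$ and $\rho_i:=\dim E_i$. Then $a_i\in E_i$, the space $E_i$ is cut out by equations over $\K(W)$, and $W=\sum_i\ell_i\otimes E_i$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:step1}
\eta(W)\le Nw-\frac1{4d}\sum_{i\in I}\rho_i^2 .
\end{equation}
Fix $t\in[4d]$. The $\ell_i$ with $i\in I_t$ are independent, so the sum of the spaces $\ell_i\otimes E_i$, $i\in I_t$, is direct. Hence $W$ has a basis $\ell_{i_k}\otimes x_k^0$, $k\in[w]$, with $x^0_k\in E_{i_k}$, in which each $i\in I_t$ occurs $\rho_i$ times among the $i_k$.

Let $x_k$ be a linear combination of the echelon basis of $E_{i_k}$, where all the coefficients, over all $k$, are algebraically independent over $\K(W)$. Put $x=(x_1,\dots,x_w)$. The coefficients appear as entries of $x$, so
\[
\eta(x\mid W)=\sum_k\rho_{i_k}\ge\sum_{i\in I_t}\rho_i^2 .
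\]
The $w\times w$ minors of the vectors $\ell_{i_k}\otimes x_k$ are polynomials over $\K(W)$ in these coefficients. One of them is a nonzero polynomial, because it does not vanish at the coefficients of $x^0$. So the vectors $\ell_{i_k}\otimes x_k$ again form a basis of $W$, and $\K(W)\subseteq\K(x)$ by (F2). By (F1),
\[
\eta(W)=\eta(x)-\eta(x\mid W)\le Nw-\sum_{i\in I_t}\rho_i^2 .
\]
Averaging over $t$ gives \eqref{eq:step1}.

\emph{Step 2.} We show that, for each $j\in J$,
\begin{equation}\label{eq:step2}
\eta\big((a_i)_{i\in\Omega_j}\mid W\big)\le ds_j+\frac1{4d}\sum_{i\in\Omega_j}\rho_i^2 .
\end{equation}
Pad the list $(a_i)_{i\in\Omega_j}$ to length $d$ with zero vectors, each assigned $E=0$ and $\rho=0$. Relabel it as $a_1,\dots,a_d$ with $\rho_1\le\dots\le\rho_d$. Set $\epsilon_k=1$ if $a_k\notin\spn\{a_1,\dots,a_{k-1}\}$ and $\epsilon_k=0$ otherwise, so that $\sum_k\epsilon_k=s_j=:s$.

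By (F2), $\eta(a_k\mid a_1,\dots,a_{k-1},W)$ is at most $\rho_k$. If $\epsilon_k=0$, it is also at most $\sum_{l<k}\epsilon_l$. Let $\nu$ be the number of pairs $l<k$ with $(\epsilon_l,\epsilon_k)=(0,1)$. The number with $(\epsilon_l,\epsilon_k)=(1,0)$ is then $s(d-s)-\nu$. So (F1) gives
\begin{equation}\label{eq:greedy}
\eta(a_1,\dots,a_d\mid W)\le\sum_k\epsilon_k\rho_k+s(d-s)-\nu .
\end{equation}
Put $\tau_k:=\rho_k/(2d)$ and $\sigma:=\sum_k\tau_k$. Real sequences of length $d$ satisfy the identity
\[
d\sum_ky_ky'_k=\Big(\sum_ky_k\Big)\Big(\sum_ky'_k\Big)+\sum_{l<k}(y_k-y_l)(y'_k-y'_l).
\]
Applying it twice,
\begin{align*}
\sum_k\epsilon_k\rho_k-\frac1{4d}\sum_k\rho_k^2&=2d\sum_k\epsilon_k\tau_k-d\sum_k\tau_k^2\\
&=2s\sigma-\sigma^2+\sum_{l<k}\Big[2(\epsilon_k-\epsilon_l)(\tau_k-\tau_l)-(\tau_k-\tau_l)^2\Big].
\end{align*}
Here $2s\sigma-\sigma^2\le s^2$. A bracket is at most $1$ if $(\epsilon_l,\epsilon_k)=(0,1)$. Otherwise it is at most $0$, because $\tau_k\ge\tau_l$. The right side is therefore at most $s^2+\nu$. Substituting in \eqref{eq:greedy} proves \eqref{eq:step2}.

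\emph{Step 3.} Each $i$ lies in exactly $d$ of the sets $\Omega_j$. Hence (F3) and \eqref{eq:step2} give
\[
\eta(a\mid W)\le\sum_{j\in J}s_j+\frac1{4d}\sum_{i\in I}\rho_i^2 .
\]
Add \eqref{eq:step1} and use $\eta(a)\le\eta(W)+\eta(a\mid W)$. The sums of squares cancel.
\end{proof}

We now prove Lemma~\ref{lem:key}. Since $|I|=4dr$ and $N=2d$, the family has $d|I|+rN^2=8d^2r=N|I|$ members. This equals the dimension of the space in which they lie. If they were dependent, some nonzero $a=(a_i)_{i\in I}$ over $\K(b,c)$ would annihilate all of them. That is,
\begin{equation}\label{eq:annih}
a_i^Tb_j=0\quad\big((i,j)\in\Omega\big),\qquad\sum_{i\in I}c_{i\beta}\,\ell_i\otimes a_i=0\quad(\beta\in[N]).
\end{equation}
Multiply $a$ by an element of $\mathbb U$ that is transcendental over $\K(b,c)$. Then \eqref{eq:annih} still holds and $\eta(a\mid b,c)\ge1$. Consequently
\[
\eta(a,b,c)\ge N|J|+N|I|+1 .
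\]
On the other hand, \eqref{eq:annih} places each $b_j$ in a subspace of dimension $N-s_j$. It places each of the $N$ vectors $(c_{i\beta})_{i\in I}$ in a subspace of dimension $|I|-w$. All these subspaces are cut out by equations over $\K(a)$. By (F1), (F2) and Lemma~\ref{lem:count},
\[
\eta(a,b,c)\le\eta(a)+\sum_{j\in J}(N-s_j)+N(|I|-w)\le N|J|+N|I| ,
\]
a contradiction.\qed

\section{Proof of Theorem~\ref{thm:decomp}}\label{app:decomp}
First treat the probes as indeterminates. Fix any $(i_0,j_0)\in[n]^2$. We claim that the vectors $g_{s\alpha\beta}$, together with the $u_{ij}$ for $(i,j)\in\Omega\cup\{(i_0,j_0)\}$, are linearly independent.

Consider a linear relation among them, and suppose that $r\ge1$. The $\ell_i$ satisfy the same linear relations as the rows of $\tL$. By Lemma~\ref{lem:strength}(iii), some $I\subseteq[n]\setminus\{i_0\}$ is a disjoint union of $4d$ row bases. Restrict the relation to the blocks indexed by $I$. This removes every $u_{ij}$ with $i\notin I$, and in particular $u_{i_0j_0}$. Lemma~\ref{lem:key}, applied to $\Omega\cap(I\times[n])$, shows that all the $g_{s\alpha\beta}$ have coefficient zero. If $r=0$, there are no such vectors to begin with. In each block, what remains is a relation among at most $d+1\le N$ distinct vectors $b_j$. These are independent, which proves the claim.

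Exchange the roles of rows and columns, and of $b$ and $c$. Since $\str(\tL^T)>4d$, the same argument shows that the $g'_{s\alpha\beta}$ and the $v_{ij}$, $(i,j)\in\Omega$, are independent.

For each of these $n^2+1$ families, choose a nonzero maximal minor. Its order is at most $2dn$, and its entries are linear in the probes. Let $f$ be the product of the chosen minors, and take probes over $\K$ with $f(b,c)\ne0$. All the families remain independent.

Write \eqref{eq:expand} as $\mM(C)=P\Lambda Q^T$. The columns of $P$ are the $u_{ij}$, $(i,j)\in\Omega$, and the $g_{s\alpha\beta}$. The columns of $Q$ are the corresponding $v_{ij}$ and $g'_{s\alpha\beta}$. The matrix $\Lambda$ is diagonal, with the nonzero entries $\tS_{ij}$ and $1$. Since $Q$ has full column rank, $\col\mM(C)=\col(P)$. This space contains $u_{ij}$ when $(i,j)\in\Omega$, and by the claim it contains no other $u_{ij}$.

Finally, let $P\Lambda Q^T\xi=u_{ij}$ with $(i,j)\in\Omega$. Since $P$ has full column rank, $\Lambda Q^T\xi$ is the coordinate vector indexed by $(i,j)$. Its $(i,j)$ coordinate gives $\tS_{ij}v_{ij}^T\xi=1$.\qed

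\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Divide the $8d$ nodes into eight groups of size $d$. Let $s_1,\dots,s_4,t_1,\dots,t_4$ be the indicator vectors of the groups, scaled to unit length. Put $h:=z^{-1}/8$, $D:=I$, and
\[
H_+:=h\,(t_1s_1^T+t_2s_2^T+t_3s_3^T+t_4s_4^T),\qquad
H_-:=-h\,(t_1s_2^T+t_2s_1^T+t_3s_4^T+t_4s_3^T).
\]
Both networks are acyclic and strictly causal, with $H_\pm^2=0$. Each topology consists of four disjoint copies of $K_{d,d}$, and the two have no edge in common. This is (ii). Within each network all links are one-way and have the same gain, which is not real for $z\ne\pm1$. So Assumptions~\ref{ass:phase} and~\ref{ass:visible} hold there.

Define four orthonormal vectors by
\[
s_\pm:=\tfrac12\big(s_1+s_2\pm(s_3+s_4)\big),\qquad t_\pm:=\tfrac12\big(t_1+t_2\pm(t_3+t_4)\big).
\]
Let $\Pi$ be the orthogonal projector onto their span, and let $R_\pm:=h\,t_\pm s_\pm^T+\overline h\,s_\pm t_\pm^T$. One has $H_+^*H_+=H_-^*H_-$ and $H_+-H_-=2h(t_+s_+^T+t_-s_-^T)$. Hence $S_\pm:=(I-H_\pm)^*(I-H_\pm)$ satisfy
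\begin{equation}\label{eq:Sdiff}
S_+-S_-=-2R_+-2R_- .
\end{equation}

For the noise, define the $8d\times3$ matrices
\[
V_\pm:=\tfrac12\big[\,s_\pm\mp z^{-1}t_\pm,\ \ s_\mp,\ \ t_\mp\,\big],\qquad F_\pm:=z^{-1}(I+H_\pm^*)V_\pm .
\]
On the unit circle $\|V_\pm\|_2^2=1/2$ and $\|H_\pm\|_2=1/8$, so $\|F_\pm\|_2^2\le81/128<1$. Thus $\Phi_{h,\pm}:=(I-F_\pm^*F_\pm)^{-1}$ is a positive definite rational PSDM. (Its spectral factor can be absorbed into $F_\pm$ if uncorrelated latent sources are wanted.) The matrix inversion lemma gives $\Phi_{e,\pm}^{-1}=I-F_\pm F_\pm^*$. Since $(I-H_\pm)^*F_\pm=z^{-1}V_\pm$,
\[
L_\pm=-V_\pm V_\pm^*=\pm2R_\pm-\tfrac14\Pi .
\]
Together with \eqref{eq:Sdiff}, this gives $S_++L_+=S_-+L_-$, which is (i).

Finally, $\Im L_\pm=\pm2(\Im h)(t_\pm s_\pm^T-s_\pm t_\pm^T)$. For $z\ne\pm1$, its column space is spanned by $s_\pm$ and $t_\pm$. These two vectors have disjoint supports of size $4d$, and their nonzero entries have modulus $1/(2\sqrt d)$. So the strength is $4d$ and the squared incoherence is $1/(4d)$. This completes (iii).\qed

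\section{Proof of Theorem~\ref{thm:directed}}\label{app:directed}
At all but finitely many points $z$, every submatrix of $L(z)$ has the same rank as the corresponding submatrix of $L$ over $\R(z)$. Choose such a point on the unit circle with $\str(L(z))>4d$. The matrix $L(z)^T=\overline{L(z)}$ has the same strength. By Lemma~\ref{lem:strength}(i), both $L$ and $L^T$ have strength above $4d$ over $\R(z)$, so Theorem~\ref{thm:decomp} applies. Clear the denominators in its polynomial $f$. Some power of $z$ then has as coefficient a nonzero real polynomial in the probes. Hence $f(b,c)\ne0$ for almost all real probes, and the algorithm returns $S$ and $L$.

Call a real rational matrix $X$ \emph{normalized} if $X$ and $X^{-1}$ have no poles in $|z|\ge1$, including $\infty$, and $X(\infty)$ is positive diagonal. Scalar spectral factorization gives a normalized diagonal $\Delta$ with $D^{-1}=\Delta^*\Delta$. Under the further hypotheses, $X:=\Delta(I-H)$ is normalized and $S=X^*X$.

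Suppose that also $S=Y^*Y$ with $Y$ normalized. Then $YX^{-1}=(XY^{-1})^*$. The left side has no poles in $|z|\ge1$, including $\infty$, and the right side has none in $|z|\le1$. So $YX^{-1}$ is constant. It is orthogonal and positive diagonal, and hence equals $I$. Thus $S$ determines $X$. Since $H$ has zero diagonal, $\Delta$ is the diagonal part of $X$. Then $H=I-\Delta^{-1}X$ and $\Phi_e=(I-H)\Phi_x(I-H)^*$.\qed

\end{document}
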